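# A SHORT CONVERGENCE PROOF FOR A SPLITTING METHOD FOR TWO NONLINEAR OPERATORS

Claude

*Autonomous unpublished manuscript*

**Abstract** We give a short proof of Dong's convergence theorem for a splitting method for $0\in F(x)+B(x)$ in a real Hilbert space. Here $B$ is maximal monotone, and $F$ is continuous, monotone, and Lipschitz continuous on $\mathrm{dom}B\cup X$, where $X$ is a closed convex set containing a solution. The step size test of the method, applied at a weak cluster point, shows in one line that this point is a solution. Neither the maximality of $F$ or $F+B$ nor a demiclosedness theorem is needed. The starting point is arbitrary.

**Key words** monotone inclusion, splitting method, step size rule, weak convergence.

**AMS subject classifications** 47H05, 49J40, 90C33

## 1 Introduction

Let $H$ be a real Hilbert space, let $F:H\to H$ be continuous and monotone, and let $B$ be maximal monotone in $H$. We are concerned with the inclusion

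$$0\in T(x):=F(x)+B(x). \tag{1}$$

For each $\alpha>0$, its solutions are the fixed points of

$$J(x,\alpha):=(I+\alpha B)^{-1}(x-\alpha F(x)).$$

Dong [6] used this map to extend the projection methods of Solodov and Tseng [12] and Sun [13] to (1). His main result [6, Theorem 2.1] assumes that $F$ is Lipschitz continuous on $\mathrm{dom}B\cup X$, where $X$ is a closed convex set containing a solution. It asserts that the step sizes stay between two positive constants and that the iterates converge weakly. Our aim is a simpler proof of this theorem.

The delicate step is to show that weak cluster points solve (1). In [6] this is done by passing to a weak limit inside $F$, which needs further justification. For instance, let $F$ be the projection onto the unit ball of $\ell^2$, let $e_k$ be the standard unit vectors, and take $u^k=e_1+e_k$ and $x=-2e_1$. Then $u^k$ converges weakly to $e_1$, but for $k\ge2$,

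$$\langle F(u^k),u^k-x\rangle=2\sqrt2<3=\langle F(e_1),e_1-x\rangle .$$

So the relevant term is not even weakly lower semicontinuous.

The shortest complete arguments known to us for methods of this kind use the maximality of the sum, and then the weak–strong closedness of a maximal monotone graph. See Tseng [14], Briceño-Arias and Davis [4, Theorem 2.3], Giselsson [7, Proposition 6], Bùi and Combettes [5, Theorem 4.2], and Le et al. [8, Theorem 3]. In Dong's setting, maximality of $T$ is not a hypothesis and must be proved first. Usually one shows that $F$ is maximal and applies Rockafellar's sum theorem [11]. If $F$ is Lipschitz continuous on all of $H$, one can instead use the contraction principle [3, Lemme 2.4]. Bauschke's demiclosedness result [1] avoids the sum theorem, but it needs maximality of both summands and a weak limit for the values of $F$.

The proof below needs none of these results. A small step passes the method's step size test at every point of $X$, whether or not that point is an iterate. We take such a step from the cluster point and compare it with the iterates by monotonicity. This is the single line (9), which replaces both the maximality theorem and the closedness theorem. We also shorten the step size analysis, drop the requirement in [6] that $\{\delta_k\}$ be non-increasing, and justify the first iteration when the starting point lies outside $\mathrm{dom}B\cup X$.

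The distance estimate (8) is that of [6], in the manner of [12,13], and the uniqueness of the cluster point is Opial's argument [10]. Both are proved here in full. Line (9) adapts the elementary half of Minty's theorem [9], with $I-\alpha F$ in place of $I$. A version of that half with a general strictly monotone map is due to Martínez-Legaz (see [2, Fact 2.1]), and the map $I-\alpha F$ underlies the treatment of Tseng's method in [5,7]. Our contribution is the observation that the step size test at the cluster point already supplies the one inequality needed.

NOTATION. We write $\rightharpoonup$ for weak convergence, $P_X$ for the projection onto $X$, and $\mathrm{dom}B=\{x\mid B(x)\ne\emptyset\}$. Monotonicity of $T$ means that $\langle y-y',v-v'\rangle\ge0$ whenever $v\in T(y)$ and $v'\in T(y')$. We put

$$r(x,\alpha)=x-J(x,\alpha),\qquad d(x,\alpha)=r(x,\alpha)-\alpha\big(F(x)-F(J(x,\alpha))\big).$$

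By Minty's theorem [9], $(I+\alpha B)^{-1}$ is single-valued and defined on all of $H$ when $B$ is maximal monotone and $\alpha>0$. This is needed to state the method. Beyond it we use only basic Hilbert space facts: $P_X$ is nonexpansive, closed convex sets are weakly closed, and bounded sequences have weakly convergent subsequences.

## 2 Method and its convergence

In this notation, the method of [6] reads as follows.

**Algorithm 1**

**Step 0.** Fix $\alpha_{-1}>0$, $\rho,\beta\in(0,1)$, $\theta\in(0,2)$, and a summable sequence of numbers $\delta_k\ge0$. Fix a closed convex set $X$ with $S:=X\cap T^{-1}(0)\neq\emptyset$, and any $x^0\in H$. Put $k=0$.

**Step 1.** Take for $\alpha_k$ the largest $\alpha$ among $\alpha_{k-1}(1+\delta_k),\ \alpha_{k-1},\ \alpha_{k-1}\beta,\ \alpha_{k-1}\beta^2,\dots$ that satisfies

$$\langle r(x^k,\alpha),d(x^k,\alpha)\rangle\ge\rho\|r(x^k,\alpha)\|^2. \tag{2}$$

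Write $y^k,r^k,d^k$ for the values of $J,r,d$ at $(x^k,\alpha_k)$. Stop if $r^k=0$.

**Step 2.** Put

$$\gamma_k=\rho\theta\,\|r^k\|^2/\|d^k\|^2, \tag{3}$$

$$x^{k+1}=P_X(x^k-\gamma_kd^k), \tag{4}$$

increase $k$ by one, and return to Step 1.

Expanding $d$ shows that (2) is exactly the test (2) of [6]. If $r^k\ne0$, the test forces $d^k\ne0$, so (3) makes sense.

The definition of $J$ says that $r(x,\alpha)/\alpha-F(x)\in B(J(x,\alpha))$. Adding $F(J(x,\alpha))$ gives

$$d(x,\alpha)/\alpha\in T(J(x,\alpha))\qquad(x\in H,\ \alpha>0). \tag{5}$$

In particular, if $r(x,\alpha)=0$, then $d(x,\alpha)=0$ and $x$ solves (1).

**Theorem 2.1** *Let $F:H\to H$ be continuous and monotone, let $B$ be maximal monotone, and let the data be chosen as in Step 0. Assume that $F$ is Lipschitz continuous on $\mathrm{dom}B\cup X$. Then:*

*(a) Step 1 always yields a step size $\alpha_k$, and all step sizes lie in an interval $[\bar\alpha,\tilde\alpha]\subset(0,\infty)$.*

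*(b) Either Algorithm 1 stops at a solution of (1), or $\{x^k\}$ converges weakly to a solution of (1) in $X$.*

**Proof.** *Part (a).* By continuity, $F$ is Lipschitz continuous on the closure $D$ of $\mathrm{dom}B\cup X$, say with constant $l>0$. We may assume that this constant serves on $D\cup\{x^0\}$. Indeed, if $x^0\notin D$, the triangle inequality through a fixed $p\in D$ gives a constant $c$ with $\|F(x^0)-F(y)\|\le c+l\|x^0-y\|$ for all $y\in D$, and we replace $l$ by $l+c/\mathrm{dist}(x^0,D)$.

Since $J(x,\alpha)\in\mathrm{dom}B$, we have

$$\|d(x,\alpha)-r(x,\alpha)\|\le\alpha l\,\|r(x,\alpha)\|\qquad(x\in X\cup\{x^0\},\ \alpha>0). \tag{6}$$

Put $a=(1-\rho)/l$. By (6) and the Cauchy–Schwarz inequality,

$$\langle r(x,\alpha),d(x,\alpha)\rangle\ge\rho\|r(x,\alpha)\|^2\qquad(x\in X\cup\{x^0\},\ 0<\alpha\le a). \tag{7}$$

All iterates lie in $X\cup\{x^0\}$, so Step 1 ends after finitely many trials. If $\alpha_k<\alpha_{k-1}$, then the trial value $\alpha_k/\beta$ was rejected, and hence $\alpha_k>\beta a$. Also $\alpha_k\le\alpha_{k-1}e^{\delta_k}$. By induction,

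$$\bar\alpha:=\min\{\alpha_{-1},\beta a\}\le\alpha_k\le\alpha_{-1}e^{\sum_i\delta_i}=:\tilde\alpha .$$

*Part (b).* If the algorithm stops, then $r^k=0$ and $x^k$ solves (1). Suppose that it does not stop, and let $x^*\in S$. By (5) and monotonicity of $T$, we have $\langle y^k-x^*,d^k\rangle\ge0$. Adding (2) gives $\langle x^k-x^*,d^k\rangle\ge\rho\|r^k\|^2$. Since $P_X$ is nonexpansive and fixes $x^*$,

$$\begin{aligned}\|x^{k+1}-x^*\|^2&\le\|x^k-x^*\|^2-2\gamma_k\rho\|r^k\|^2+\gamma_k^2\|d^k\|^2\\&=\|x^k-x^*\|^2-\theta(2-\theta)\rho^2\,\|r^k\|^4/\|d^k\|^2.\end{aligned} \tag{8}$$

Thus $\|x^k-x^*\|$ converges for each $x^*\in S$, the sequence $\{x^k\}$ is bounded, and $\|r^k\|^2/\|d^k\|\to0$. By (6), $\|d^k\|\le(1+\tilde\alpha l)\|r^k\|$. Hence $r^k\to0$ and, as $\alpha_k\ge\bar\alpha$, also $d^k/\alpha_k\to0$.

Let $x^k\rightharpoonup z$ along a subsequence. Then $z\in X$, and $y^k=x^k-r^k\rightharpoonup z$ along the same subsequence. Apply monotonicity of $T$ to the inclusions (5) at $(x^k,\alpha_k)$ and at $(z,a)$, and then use (7) at $z$:

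$$0\le\Big\langle y^k-J(z,a),\ \frac{d^k}{\alpha_k}-\frac{d(z,a)}{a}\Big\rangle\ \longrightarrow\ -\frac{\langle r(z,a),d(z,a)\rangle}{a}\ \le\ -\frac{\rho}{a}\|r(z,a)\|^2. \tag{9}$$

The limit along the subsequence is valid because the first factor is bounded and converges weakly, while the second converges strongly. So $r(z,a)=0$, and $z\in S$.

Finally, let $z$ and $z'$ be weak cluster points. Both lie in $S$, so

$$2\langle x^k,z-z'\rangle=\|x^k-z'\|^2-\|x^k-z\|^2+\|z\|^2-\|z'\|^2$$

converges. Its limits along the two subsequences give $\langle z,z-z'\rangle=\langle z',z-z'\rangle$, that is, $z=z'$. The bounded sequence $\{x^k\}$ thus has exactly one weak cluster point, and converges weakly to it. ∎

The proof uses monotonicity only for the sum $T$, and maximality of $B$ only to define $J$. Continuity of $F$ beyond $\mathrm{dom}B\cup X$ serves only to allow a starting point outside that set.

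## 3 Applications

We record two consequences of the argument.

**Example 1** Let $B$ be the normal cone operator of a nonempty closed convex set $C\subset H$. Then (1) is the variational inequality

$$x\in C,\qquad\langle F(x),y-x\rangle\ge0\quad\text{for all }y\in C.$$

Here $J(x,\alpha)=P_C(x-\alpha F(x))$ exists by the projection theorem, so even Minty's theorem is unnecessary. Suppose that $F$ is continuous on $H$, monotone on $C$, and Lipschitz continuous on $C\cup X$, where $X$ is a closed convex set containing a solution. Then $T$ is monotone, and the proof above shows that Algorithm 1 stops at a solution or converges weakly to one.

**Example 2** The same step recovers the maximality that we bypassed. Suppose that $F$ is $l$-Lipschitz on $H$, that $T=F+B$ is monotone, and that $(I+\alpha B)^{-1}$ is single-valued and everywhere defined for some $\alpha\in(0,1/l)$. Let $(z,u)$ satisfy $\langle y-z,v-u\rangle\ge0$ whenever $v\in T(y)$. Replacing $F$ by $F-u$, we may assume that $u=0$. Then (5) and the Lipschitz condition give

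$$0\le\langle J(z,\alpha)-z,\ d(z,\alpha)\rangle\le-(1-\alpha l)\|r(z,\alpha)\|^2 .$$

Hence $0\in T(z)$, and $T$ is maximal. This is an instance of the criterion in [2, Fact 2.1]. It yields [3, Lemme 2.4] without a fixed point argument. It also shows that in [8, Theorem 3] it suffices to assume that the sum is monotone.
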